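# No Other Path for On-Premises LLM Deployment: Fine-Tunable Layers Cannot Be Kept Confidential

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor that installs a language model on a customer's premises wants to keep it secret and still let the customer fine-tune it. The semi-open deployment of Huang et al. (2024) freezes and hides a few bottom layers and gives the rest away. We ask whether sealing the trainable layers in perfect hardware would do better. We prove that it would not, if they are trained by AdamW with polynomially many bits of precision. An adversary who only submits tokens and reads log-probabilities recovers all the trainable layers of a softmax transformer in polynomial time. It also obtains the hidden output of the frozen module on any prompt. The depth is arbitrary, and the trainable weights are arbitrary provided that each layer has a nonzero value matrix. The frozen module is an unknown function, subject only to two spanning conditions.

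We then locate a sharp security transition. If only the embedding table is frozen, every model meeting these conditions can be copied. If one bottom decoder layer is frozen as well, there are models that take exponential time to copy. Under the learning with errors assumption, there are also models for which no efficient distillation beats guessing.

## 1 Introduction

Customers with sensitive data need to run and adapt large language models (LLMs) locally, and vendors do not want their models copied. Huang et al. (2024) asked whether both demands can be met. Their framework, SOLID, keeps one or two bottom decoder layers frozen in a secure environment and releases the upper layers for fine-tuning. In their experiments it resists three distillation attacks about as well as securing the whole model.

This compromise discloses more than ninety percent of the weights, and the disclosure looks avoidable. With enough secure hardware, the vendor could enclose the upper layers and the optimizer too. The customer would submit training examples and query the result without seeing a weight, a gradient or a hidden state. We call this a *sealed* deployment. It allows the same customization as SOLID and appears to reveal much less.

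We show that the appearance is wrong. An adversary can turn a sealed deployment into a semi-open one.

Recent extraction attacks do not imply this. Attacks on deep transformers rely on generic weights, and most feed the model chosen real vectors (Lin et al., 2026; Tang and Wang, 2026; Chen et al., 2026). Here the vendor may choose the weights adversarially. Moreover, the trainable layers receive their inputs from a secret module that may be impossible to learn, so the adversary can neither see nor choose those vectors.

Our contributions are the following.

- **Sealed trainable layers are open.** We give a polynomial-time attack that recovers the trainable layers and an oracle for the frozen module beneath them (Theorem 1). Units may be duplicated, may cancel, or may be activated only by a secret prompt.
- **The transition is at the first decoder layer.** With no frozen decoder layer, the whole model can be copied. One frozen decoder layer can already defeat every efficient adversary (Theorem 2).
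- **Fine-tuning is exponentially stronger than inference.** The hard models of Theorem 2 resist inference queries, yet they are copied in polynomial time once their first layer is trainable.

## 2 Preliminaries

### 2.1 Security Threat: Extraction through Fine-Tuning

**Adversary's Objective.** The model consists of a frozen bottom module $\phi$ followed by trainable layers with weights $\theta\in\mathbb R^P$. The adversary wants the trainable layers and the outputs of $\phi$. If possible, it also wants a *replica*: a program that imitates the model with no further access to it.

**Adversary's Knowledge.** The adversary knows the architecture of the trainable layers and the constants of the optimizer. It knows no weights and nothing about how $\phi$ is computed.

**Adversary's Capability.** The server stores checkpoints $\vartheta\in\mathbb R^P$, initially only $\theta$. It accepts two kinds of request.

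1. A *query* names a checkpoint, a token sequence $X$ and a precision $p$. It returns the next-token log-probabilities $\log\pi_\vartheta(\cdot\mid X)$, each with error at most $2^{-p}$.
2. A *job* names a checkpoint, a learning rate $\eta\in(0,\eta_0]$, and examples $(X,k)$ with rational weights $\omega_{X,k}\ge0$. The server takes one AdamW step (Loshchilov and Hutter, 2019), from a fresh optimizer state, on the loss $\mathcal L=-\sum\omega_{X,k}\log\pi_\vartheta(k\mid X)$. It stores the new checkpoint

$$
(1-\eta\lambda)\vartheta-\eta\,\frac{\nabla\mathcal L}{|\nabla\mathcal L|+\epsilon_1}\tag{1}
$$

and returns only a name for it. The quotient in (1) is coordinatewise.

The vendor fixes the positive rationals $\eta_0,\lambda,\epsilon_1$, with $\eta_0\lambda\le1/2$. The adversary's running time includes the bit length of its requests and the precision it asks for. Our attack tolerates arbitrary errors within the stated bound. In our lower bounds the errors are independent and uniform.

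### 2.2 Problem Formulation

The semi-open adversary of Huang et al. holds the upper layers and observes the representation vectors of the secured module. Its success is measured by the *distillation ratio*, the expected score of the replica divided by that of the victim. We ask two questions about all efficient adversaries.

> Does a sealed deployment conceal the two things that a semi-open deployment reveals? How many bottom layers must be frozen before a model can be secure?

## 3 Methodology

### 3.1 Sealed Trainable Layers Are Open

**Model Overview.** There are $V$ tokens, prompts have length at most $n$, and the width is $d\ge2$. The frozen module is any function $\phi$ from prompts to $\mathbb R^d$, and it includes the embedding. On $X=(t_1,\dots,t_m)$, position $s$ starts in the state $h_s=\phi(t_1,\dots,t_s)$.

Let $N(x)=x/\sqrt{\epsilon_0+\|x\|^2/d}$ be RMS normalization, with rational $\epsilon_0>0$. Each trainable decoder layer applies an attention sublayer and then a SwiGLU sublayer:

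$$
h_s\leftarrow h_s+\sum_{(o,v)}o\sum_{s'\le s}\operatorname{softmax}_{s'}\!\big(N(h_s)^\top W_{s-s'}N(h_{s'})\big)\;v\cdot N(h_{s'}),
$$

$$
h_s\leftarrow h_s+\sum_{(a,b,c)}c\;\operatorname{SiLU}\big(a\cdot N(h_s)\big)\;b\cdot N(h_s).
$$

A *channel* $(o,v)$ is a column of a head's output matrix together with the matching row of its value matrix. Its *score matrices* are those of its head, $W_\delta=Q^\top R^\delta K/\sqrt{d_h}$. Here $d_h<n$ is the head dimension, and $R$ is a known orthogonal matrix whose entries can be computed efficiently to any precision. This covers rotary encodings and the case $R=I$. A triple $(a,b,c)$ is a *neuron*. Channels and neurons are both called *units*.

The logits are $z(X)=U\,N(h_m)$. The trainable weights are $\theta=(U,\beta)$, where $U$ is the readout and $\beta$ lists all entries of $o,v,Q,K,a,b,c$.

Fix a known integer $H\ge2$ such that $\|\phi\|\le H$ and all trainable weights lie in $H^{-1}\mathbb Z\cap[-H,H]$. Our running times are polynomial in $\log H$, so $H$ may be exponentially large.

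Write $u_X=N(\phi(X))$, and $u_t$ when $X$ is the single token $t$. Let $\mathcal W$ be the space of tuples $W=(W_0,\dots,W_{n-1})$ of $d\times d$ matrices that obey the linear recurrence given by the characteristic polynomial of $R$. It contains the score matrices of every head. For a prompt $X$ with prefixes $X_1,\dots,X_m=X$, put

$$
\ell_s=u_X^\top W_{m-s}\,u_{X_s},\qquad \operatorname{Cov}_X(W)=\frac1m\sum_{s=1}^m(\ell_s-\bar\ell)\,u_{X_s},
$$

where $\bar\ell$ is the mean of the $\ell_s$. The adversary holds a set $\mathcal D$ of prompts that contains all single tokens. We use three conditions.

- **(C1)** For every unit vector $(y,y_0)\in\mathbb R^{d+1}$, more than two thirds of the tokens satisfy $|y\cdot u_t+y_0|\ge1/H$.
- **(C2)** For every $W\in\mathcal W$, $\max_{X\in\mathcal D}\|\operatorname{Cov}_X(W)\|\ge\|W\|/H$.
- **(C3)** Every trainable decoder layer has a channel with $v\ne0$.

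The first two conditions concern only the frozen module. They say that its outputs exercise every direction of the layers above. When $\phi$ is an embedding table, (C2) follows from (C1) for an explicit $\mathcal D$ and a larger $H$. When $\phi$ is a transformer and $V>3d$, almost every choice of frozen weights satisfies both for some $H$. Appendix A.6 proves these facts.

Let $S$ be the sum of $P$, $n$, $|\mathcal D|$, $\log H$, $1/(\eta_0\lambda)$ and the bit lengths of the rational constants.

**Theorem 1.** *Assume (C1)–(C3). There is a randomized adversary with the following guarantees, in one coordinate system that differs from the vendor's by a signed permutation of $\mathbb R^d$. Each part takes time $\operatorname{poly}(S,p)$ and fails with probability at most $2^{-p}$.*

*(1) Given any prompt $X$, it computes $\phi(X)$ to within $2^{-p}$.*

*(2) It outputs the trainable layers, as follows.*

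- *The readout is exact, up to adding one vector to all its rows.*
- *The units that have no zero vector are listed exactly, with their multiplicities and in their correct layers, up to the sign changes $(o,v)\to(-o,-v)$ and $(b,c)\to(-b,-c)$.*
- *The score matrices of every listed channel are correct to within $2^{-p}$.*

**Remark 1:** Appendix A contains the proof. The ambiguities and the omitted units have no effect on the model's output. The adversary therefore ends up with a semi-open deployment of the same model. Conversely, anyone who holds $\theta$ and an oracle for $\phi$ can run every job and query locally. So sealing can hide, at most, how the trainable layers happen to be parametrized.

### 3.2 Security Transition at the First Decoder Layer

By Theorem 1, any protection must come from the frozen module. The next theorem determines how deep that module has to be.

**Theorem 2.**

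*(1) Suppose that only the embedding table is frozen, and that (C1) and (C3) hold. In time $\operatorname{poly}(S,p)$, with probability at least $1-2^{-p}$, the adversary builds a replica whose log-probabilities are within $2^{-p}$ of the victim's on every prompt.*

*(2) There are two families of models, with two decoder layers and $S=\operatorname{poly}(n)$, whose embedding tables satisfy (C1) and whose layers both satisfy (C3). When the table and the first decoder layer are frozen, the following statements hold, even if the adversary is given $\theta$ and may query $\phi$.*

- *(a) For a random member of the first family, any adversary that with probability $1/2$ builds a replica with the correct most likely token on every prompt needs time $2^{\Omega(n)}$.*
- *(b) Assume that learning with errors (LWE) is hard. Each member of the second family comes with a task on which it has accuracy $1$. For a random member, every polynomial-time adversary, even with labelled examples, achieves distillation ratio at most $1/2+n^{-\omega(1)}$. Guessing achieves $1/2$.*

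**Remark 2:** Appendix B contains the proof. Inference queries are among the requests allowed in part (2), so both families are hard to copy by inference alone. Making their first layer trainable puts them under part (1).

### 3.3 The Attack: Shrink, Read, Mark and Decode

**Shrink.** Jobs with zero gradient multiply $\theta$ by any chosen small factor. Near $\theta=0$ the residual branches are weak, and no choice of trainable weights can block the gradient.

**Read.** Because (1) is nonlinear in each coordinate, the effect of one step reveals the unordered list of gradient magnitudes. On a small random grid of experiments, the order of this list does not change. We can therefore follow each anonymous weight across experiments and compute the Taylor coefficients of its gradient.

**Mark.** These coefficients need not reveal the depth of a unit, since the layers above it may cancel. We take two steps in which Adam acts as sign descent. They add large known quantities to the channels, and leave the original weights recoverable by modular reduction. Afterwards all channels that began with $v\neq0$ contribute almost the same positive amount to one entry of the Jacobian.

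**Decode.** The coefficients of a single output weight now determine its whole unit. They also count the channels above it, which identifies its layer.

## 4 Related Works

**On-premises deployment.** We take the problem and the frozen-bottom design from Huang et al. (2024). Their theorem concerns the rank of the output of an infinitely deep attention network after one layer is randomly replaced. Ours concern arbitrary efficient adversaries at finite depth, and do not use it.

**Model extraction attacks.** Carlini et al. (2024) recover the final projection of a language model, and Bhattamishra et al. (2026) provably learn one attention head. Lin et al. (2026), building on an earlier polynomial-time method, and Tang and Wang (2026) extract deep transformers from chosen real inputs. They first identify the units and then order them by their interactions. Our decoding follows the same two stages. Chen et al. (2026) use only tokens and numerically recover random decoders with up to six layers. We know of no guarantee for deep transformers that allows adversarial weights or an unknown frozen module underneath. Theorem 2 shows that inference queries cannot give one.

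**Leakage through training.** Labunets et al. (2025) use fine-tuning jobs with tiny learning rates to obtain loss values for prompt injection. Milli et al. (2019) reconstruct shallow networks from disclosed input gradients. The view of Adam as a form of sign descent is well known (Balles and Hennig, 2018).

**Hardness of learning.** Theorem 2(2b) combines three known ideas inside one decoder layer whose entire output is visible. These are placing auxiliary computations in the input (Kearns and Valiant, 1994), writing lattice decryption with threshold gates (Klivans and Sherstov, 2009), and neutralizing queries by a validity check (Angluin and Kharitonov, 1995).

## 5 Conclusion

Under the interface studied here, a layer that the customer may fine-tune is a layer that the customer can extract. A semi-open deployment therefore reveals essentially what a sealed one would reveal anyway. Confidentiality and customization can still coexist, but in different layers. At least one decoder layer must be frozen, and one can be enough.

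## Limitations

The attack uses polynomially many bits of precision. We ran no experiments and do not claim that it works in 16-bit arithmetic. It needs positive weight decay, adjustable learning rates and example weights, and jobs that restart the optimizer. We do not treat gradient clipping, normalization of example weights, optimizer noise, low-rank adapters, biases or trainable normalization gains. The frozen part must lie below the trainable part. Finally, Theorem 2(2) proves that secure models exist. It does not certify any particular pretrained model.

## References

- D. Angluin and M. Kharitonov. 1995. When won't membership queries help? *JCSS* 50(2).
- L. Balles and P. Hennig. 2018. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*.
- S. Bhattamishra, K. Shah, M. Hahn and V. Kanade. 2026. Provably learning attention with queries. arXiv:2601.16873.
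- N. Carlini et al. 2024. Stealing part of a production language model. arXiv:2403.06634.
- Z. Chen, J. Zheng, S. Tang and X. Dong. 2026. Full parameter extraction on multilayer transformers with discrete token-ID inputs. arXiv:2612.30743.
- H. Huang et al. 2024. A middle path for on-premises LLM deployment: Preserving privacy without sacrificing model confidentiality. arXiv:2410.11182.
- M. Kearns and L. Valiant. 1994. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM* 41(1).
- A. Klivans and A. Sherstov. 2009. Cryptographic hardness for learning intersections of halfspaces. *JCSS* 75(1).
- A. Labunets et al. 2025. Fun-tuning: Characterizing the vulnerability of proprietary LLMs to optimization-based prompt injection attacks via the fine-tuning interface. arXiv:2501.09798.
- X. Lin et al. 2026. Extracting parameters from deep transformers. arXiv:2612.10685.
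- I. Loshchilov and F. Hutter. 2019. Decoupled weight decay regularization. *ICLR*.
- S. Milli, L. Schmidt, A. Dragan and M. Hardt. 2019. Model reconstruction from model explanations. arXiv:1807.05185.
- M. Naor and M. Yung. 1990. Public-key cryptosystems provably secure against chosen ciphertext attacks. *STOC*.
- A. Ostrowski. 1966. *Solution of Equations and Systems of Equations*, 2nd edition, Appendix A. Academic Press.
- V. Pan. 2002. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Computation* 33(5).
- C. Peikert and S. Shiehian. 2019. Noninteractive zero knowledge for NP from (plain) learning with errors. *CRYPTO*.
- O. Regev. 2009. On lattices, learning with errors, random linear codes, and cryptography. *JACM* 56(6).
- S. Tang and S. Wang. 2026. Full-parameter extraction of GPT-2. arXiv:2612.10948.

## Appendix A. Proof of Theorem 1

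We first fix conventions, then prove the lemmas that read and mark the weights, and finally decode the model.

### A.1 Conventions

A quantity is *computable* if, for every $p$, the adversary can obtain it to within $2^{-p}$ in polynomial time, with failure probability at most $2^{-p}$. Union bounds over polynomially many computations are implicit.

The notation $O(\cdot)$ hides a known factor $2^{\operatorname{poly}}$. The polynomial may depend on $S$, $p$ and the bit lengths of parameters already fixed. It never depends on the small parameter currently being chosen. Hence an error $O(\xi)$ can be made smaller than $2^{-p}$ by a rational $\xi$ of polynomial length. Such choices are nested only a bounded number of times.

The logits are a composition of polynomially many sums, products, normalizations, softmaxes and SiLUs. If the weights are $O(1)$, normalization keeps every intermediate value $O(1)$. The derivatives of any fixed order of each of these maps are then $O(1)$. By the chain rule, so are the derivatives of any fixed order of the logits, with respect to the weights and the initial states. This justifies all Taylor remainders and Lipschitz bounds below.

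The matrix $DN(x)$ is symmetric. Its eigenvalues lie between $\epsilon_0\varrho^{-3}$ and $\varrho^{-1}$, where $\varrho^2=\epsilon_0+\|x\|^2/d$. So for $\|x\|\le H$ it is positive definite, and both it and its inverse are $O(1)$.

### A.2 Reading Individual Gradient Coordinates

A *probe* is a function of the weights of the form $F=\sum_X\zeta_X\cdot z(X)$, where each $\zeta_X\in\mathbb Q^V$ has entries summing to zero. Its value can be read from log-probabilities. Let $\psi(y)=y/(1+|y|)$, applied coordinatewise. The *step* with probe $F$ and rate $\eta$ is

$$
\vartheta\longmapsto(1-\eta\lambda)\vartheta+\eta\,\psi(\nabla F(\vartheta)).\tag{2}
$$

A checkpoint is *reachable* if it results from $\theta$ by polynomially many known steps, in which nonzero probes are applied only where all logits lie in $[-1,1]$. Below, nonzero probes are applied only where the readout is tiny. Since $\|N\|\le\sqrt d$, this requirement always holds.

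**Lemma 1.** *The value of any probe at a reachable checkpoint $\vartheta$ is computable. Moreover, $\rho\vartheta$ is reachable for every rational $\rho\in(0,1)$ of polynomial length.*

*Proof.* The zero probe is realized by $\omega=0$. Repeating it with rate $\eta_0$, and finishing with one smaller rate, multiplies the weights by exactly $\rho$. This takes at most $1+\ln(1/\rho)/(\eta_0\lambda)$ jobs.

For a general probe, take $\omega_{X,k}=\Omega\,\pi_\vartheta(k\mid X)+\epsilon_1\zeta_{X,k}$. The probabilities are at least $1/(9V)$, so these weights are positive for a suitable $\Omega=O(1)$. They sum over $k$ to $\Omega$. The gradient of $\mathcal L$ with respect to $z(X)$ is therefore $\Omega\pi_\vartheta(\cdot\mid X)-\omega_X=-\epsilon_1\zeta_X$, and (1) becomes (2).

The adversary uses queried approximations of $\pi_\vartheta$. Each map (2) is $O(1)$-Lipschitz, so polynomially many steps amplify the resulting errors by at most $2^{\operatorname{poly}}$. Running the sequence from $\theta$ with sufficiently precise queries gives any required accuracy. ∎

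**Lemma 2.** *Let $\vartheta$ be reachable, with logits in $[-1,1]$, and let $F$ be a probe. The sorted list of the numbers $|\partial_jF(\vartheta)|$, $1\le j\le P$, is computable.*

*Proof.* Put $y_j=|\partial_jF(\vartheta)|$. Let $\vartheta'$ result from the step with probe $\tau F$ and rate $\eta$, where $\tau>0$. Since $|\psi|\le1$,

$$
\frac{F(\vartheta')-F((1-\eta\lambda)\vartheta)}{\eta}=\sum_j\frac{\tau y_j^2}{1+\tau y_j}+O(\eta).
$$

So the sum on the right is computable. It equals

$$
\sum_{k=1}^{2P-1}(-1)^{k-1}\tau^k\sum_jy_j^{k+1}+O(\tau^{2P}).
$$

Evaluate it at $\tau=\xi,2\xi,\dots,(2P-1)\xi$ and solve the Vandermonde system. This gives the power sums $\sum_jy_j^k$ for $2\le k\le2P$, each with error $O(\xi)$. By Newton's identities, the coefficients of $\prod_j(Y-y_j^2)$ are computable.

We use two standard facts. If two monic polynomials of degree $P$ have $O(1)$ coefficients that differ by at most $\varepsilon$, their roots can be matched to within $O(\varepsilon^{1/P})$ (Ostrowski, 1966). All roots of a rational polynomial can be approximated to $p$ bits in polynomial time (Pan, 2002). Taking square roots of the moduli of the computed roots, and sorting them, proves the lemma. ∎

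For a smooth function $G$ of the weights, let $[G]_k$ be the homogeneous part of degree $k$ of its Taylor series at $0$.

**Lemma 3.** *Let $\vartheta$ be reachable and let $F_1,\dots,F_J$ be probes. For each weight $j$, form the vector with entries*

$$
[\partial_jF_\mu]_k(\vartheta),\qquad\big[(\nabla^2F_\mu\,\nabla F_\nu)_j\big]_k(\vartheta),\qquad \mu,\nu\le J,\quad 0\le k\le5 .
$$

*These $P$ vectors are computable, in an unknown order and each up to one overall sign.*

*Proof.* For positive integers $i,\gamma_\mu,\gamma'_\nu$, put $F=\sum\gamma_\mu F_\mu$ and $F'=\sum\gamma'_\nu F_\nu$. Let $\xi$ be small. Shrink $\vartheta$ to $i\xi\vartheta/(1-\lambda\xi^6)$, and take the step with probe $\xi^6F'$ and rate $\xi^6$. The result is

$$
i\xi\vartheta+\xi^{12}\nabla F'(i\xi\vartheta)+O(\xi^{18}).
$$

At this checkpoint $\partial_jF=\Pi_j(i,\gamma,\gamma')+O(\xi^{18})$, where

$$
\Pi_j=\sum_{k\le17}(i\xi)^k\sum_\mu\gamma_\mu[\partial_jF_\mu]_k(\vartheta)+\xi^{12}\sum_{k\le5}(i\xi)^k\sum_{\mu,\nu}\gamma_\mu\gamma'_\nu\big[(\nabla^2F_\mu\nabla F_\nu)_j\big]_k(\vartheta).
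$$

Each $\Pi_j$ is a polynomial of degree at most $18$ in $(i,\gamma,\gamma')$. Lemma 2 supplies the sorted values $|\Pi_j|$ with error $O(\xi^{18})$. Lemma 6 below turns these into the polynomials $\pm\Pi_j$, with coefficient error $O(\xi^{18})$. The range of integers that it needs does not depend on $\xi$.

Each desired entry is a coefficient of $\Pi_j$ divided by a power of $\xi$ with exponent at most $17$. Its error is therefore $O(\xi)$. ∎

**Lemma 4.** *After a signed permutation of $\mathbb R^d$, fixed once, $\phi(X)$ is computable for every $X$, and the differences of the rows of $U$ can be found exactly.*

*Proof.* Apply Lemma 3 to the probes $z_1(X')-z_2(X')$, where $X'$ ranges over the single tokens and $X$. Keep the parts of degree zero. The weights $U_{1i}$ and $U_{2i}$ each give the vector $\pm(u_{X',i})_{X'}$. All other weights give zero.

Restrict these $d$ vectors to the single tokens. By (C1), they are at distance at least $1/H$ from zero, from one another, and from one another's negatives. We can therefore choose an order and signs for them once, and recognize them in every later computation.

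A signed permutation of the residual coordinates commutes with $N$ and with the update (1). Applied to $\phi$ and all the weights, it changes no answer of the server. So we may assume that our choice is the vendor's. We obtain $u_X$, and then

$$
\phi(X)=u_X\sqrt{\epsilon_0/(1-\|u_X\|^2/d)}.
$$

This inversion is stable because $\|\phi(X)\|\le H$.

At the checkpoint $\rho\theta$ we have $z_k(t)-z_1(t)=\rho\,(U_k-U_1)\cdot u_t+O(\rho^2)$. By (C1), the matrix of the vectors $u_t$ has least singular value at least $1/H$. We solve for $U_k-U_1$ and round to $H^{-1}\mathbb Z$. ∎

### A.3 Marking the Channels

Fix an integer $\Gamma=O(1)$ such that $\|DN(x)e_1\|_1\le\Gamma\,e_1^\top DN(x)e_1$ whenever $\|x\|\le H$. Put

$$
M_1=20PH,\qquad M_2=40P\Gamma M_1,\qquad q=(1,T,\dots,T^{d-1}),\quad T=H^2+1 .
$$

Every nonzero vector $y$ with entries in $H^{-1}\mathbb Z\cap[-H,H]$ satisfies $|q\cdot y|\ge1/H$, because its last nonzero entry dominates the sum.

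The *marked weights* $\beta^*$ result from $\beta$ by applying the following two maps, in order, to every channel. We use $\operatorname{sgn}0=0$.

$$
(o,v)\mapsto\big(o+M_1\operatorname{sgn}(v\cdot q)\mathbf 1,\;\;v+M_1\operatorname{sgn}(o\cdot q)\mathbf 1\big),\tag{3}
$$

$$
(o,v)\mapsto\big(o+M_2\operatorname{sgn}(v_1)e_1,\;\;v+M_2\operatorname{sgn}(o_1)e_1\big).\tag{4}
$$

All other weights are unchanged. Marking has three properties.

- **(M1)** Reducing a marked entry modulo $M_1$, to the residue nearest zero, restores the original entry.
- **(M2)** In a marked channel, the two vectors are both zero or both nonzero.
- **(M3)** Let $(o^*,v^*)$ be the marked form of $(o,v)$, and let $\|x\|\le H$. Then

$$
\left|\frac{o^*_2\;v^{*\top}DN(x)e_1}{M_1M_2\;e_1^\top DN(x)e_1}-\mathbb 1[v\ne0]\right|\le\frac{3}{20P}.
$$

Property (M1) holds because $M_1>2H$ and $M_1$ divides $M_2$.

For (M2), map (3) makes the partner of each nonzero vector nonzero. Neither map can cancel a nonzero vector, since each shift exceeds the entries to which it is added.

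For (M3), let $\sigma=\operatorname{sgn}(v\cdot q)$. Map (4) does not change the second coordinate, so $|o^*_2/M_1-\sigma|\le1/(20P)$. Also $v^*=\sigma'M_2e_1+y$, where $\sigma'\in\{0,\pm1\}$ and $\|y\|_\infty\le2M_1$. Hence $v^{*\top}DN(x)e_1/(M_2\,e_1^\top DN(x)e_1)$ is within $2M_1\Gamma/M_2=1/(20P)$ of $\sigma'$. If $v\ne0$, every entry of $o$ has sign $\sigma$ after (3), so $\sigma'=\sigma$ and $\sigma\sigma'=1$. If $v=0$, then $\sigma\sigma'=0$. Multiplying the two estimates gives (M3).

We now define what the adversary reads from the marked model. Let $h_X(\beta)$ be the final state at the last position of $X$. For $g\in\mathbb R^d$, put

$$
F_{X,g}(\beta)=\big(DN(\phi(X))^{-1}g\big)\cdot N(h_X(\beta)).
$$

For a coordinate $j$ of $\beta$ and a token $t'$, put

$$
A_j(X,g)=\partial_jF_{X,g},\qquad B_j(X,g;t',g')=\big(\nabla_\beta^2F_{X,g}\,\nabla_\beta F_{t',g'}\big)_j .
$$

Let $A_j^{(k)}$ and $B_j^{(k)}$ be their parts of degree $k$ in $\beta$, evaluated at $\beta^*$. The *record* of $j$ lists $A_j^{(k)}$ for $k\le4$ and $B_j^{(k)}$ for $k\le3$, over all $X\in\mathcal D$, all tokens $t'$, and all standard basis vectors $g,g'$.

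**Lemma 5.** *The records are computable, in an unknown order, each up to sign, and mixed with additional zero records.*

*Proof.* Let $U^*$ have rows $e_1,\dots,e_d,-\mathbf 1$, followed by zero rows. There is room for these, because (C1) forces $V>d$. The columns of $U^*$ sum to zero, and every vector of $\mathbb R^d$ equals $U^{*\top}\zeta$ for some $\zeta$ with zero sum.

Let $r$ be a small power of $1/16$. By Lemma 4, for each $X$ and $g$ we can write down a probe whose coefficients are within $O(r)$ of those that give $F_{X,g}$ when $U=U^*$. We call it the probe for $F_{X,g}$.

*Installing a known readout.* Shrink to $r^4\theta$. The $u_t$ span $\mathbb R^d$ stably, so there is a probe $F=\sum_t\zeta_t\cdot z(t)$ with $O(1)$ coefficients and $\sum_t\zeta_tu_t^\top=U^*+O(r)$. At $r^4\theta$ it has $\nabla_UF=U^*+O(r)$ and $\nabla_\beta F=O(r^8)$. The step with probe $rF$ and rate $r$ therefore gives a checkpoint

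$$
\Big(r^2\big(U^*+O(\varepsilon)\big),\;\;r^4\big(\beta'+O(\varepsilon)\big)\Big)\tag{5}
$$

with $\beta'=\beta$ and $\varepsilon=r$.

*Marking.* Suppose we are at (5), where $\varepsilon\ge r$ and $\beta'$ has entries in $H^{-1}\mathbb Z$. Let $y$ be $q$ or $e_1$. Choose $O(1)$ rationals $\gamma_t$ with $\sum_t\gamma_tu_t=y+O(r)$, and let $F$ be the probe for $\sum_t\gamma_tF_{t,y}$. For a channel $(o,v)$ of $\beta'$,

$$
\nabla_oF=r^6\big((v\cdot y)y+O(\varepsilon)\big),\qquad\nabla_vF=r^6\big((o\cdot y)y+O(\varepsilon)\big).
$$

The gradients of the neurons are $O(r^{10})$. Those of $Q$ and $K$ vanish, because the prompts have one token.

Take the step with probe $r^{-6}\varepsilon^{-1/2}F$ and rate $Mr^4$, where $M=O(1)$. Each entry $\kappa$ of $(v\cdot y)y$ or $(o\cdot y)y$ lies in $H^{-1}\mathbb Z$. Hence

$$
\psi\big(\varepsilon^{-1/2}(\kappa+O(\varepsilon))\big)=\operatorname{sgn}\kappa+O(\sqrt\varepsilon),
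$$

whether or not $\kappa=0$. On neuron coordinates $\psi$ is $O(\sqrt\varepsilon)$. The readout moves by $O(r^4)$.

So we are again at (5), with error $\sqrt\varepsilon$, and each channel entry has been shifted by $M\operatorname{sgn}\kappa$. The choices $(y,M)=(q,M_1)$ and then $(e_1,M_2)$ carry out (3) and (4). We reach (5) with $\beta'=\beta^*$ and $\varepsilon=r^{1/4}$.

*Reading.* Apply Lemma 3 at this checkpoint to the probes for all the $F_{X,g}$ that occur in a record. Probes are linear in $U$. So for a coordinate $j$ of $\beta$,

$$
[\partial_jF]_{k+1}=r^{2+4k}\big(A_j^{(k)}+O(r^{1/4})\big),\qquad
\big[(\nabla^2F\,\nabla F')_j\big]_{k+2}=r^{4+4k}\big(B_j^{(k)}+O(r^{1/4})\big).
$$

In the second formula, the terms whose summation index belongs to $U$ have degree zero in $U$. They are $O(r^{8+4k})$ and are absorbed in the error.

For a coordinate $j$ of $U$, the two left sides are $O(r^{4+4k})$ and $O(r^{6+4k})$. Dividing by the displayed powers of $r$, and taking $r$ small, gives the records together with one zero record for each readout weight. ∎

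### A.4 Proof of Theorem 1

Lemma 4 proves part (1) and recovers the readout. It remains to decode the records. Until the last step, $o$ and $v$ denote marked vectors.

**Step 1: the expansion.** Let $u=u_X$, and let $\bar u$ be the mean of the $u_{X_s}$ over the prefixes of $X$. An attention sublayer starts at degree two in $\beta$, and a feed-forward sublayer starts at degree three. Since $\operatorname{SiLU}(y)=y/2+y^2/4+O(y^4)$, we have $[F_{X,g}]_1=0$ and

$$
\begin{aligned}
[F_{X,g}]_2&=\sum(g\cdot o)(v\cdot\bar u),\\
[F_{X,g}]_3&=\tfrac12\sum(g\cdot c)(a\cdot u)(b\cdot u),\\
[F_{X,g}]_4&=\tfrac14\sum(g\cdot c)(a\cdot u)^2(b\cdot u)+\sum(g\cdot o)\;v\cdot\operatorname{Cov}_X(W)+Z_{X,g}.
\end{aligned}\tag{6}
$$

The sums run over the units of all layers, and $W$ belongs to the head of the channel being summed. The term $Z_{X,g}$ collects the products of two attention updates. It contains no neuron weight and no entry of $Q$ or $K$.

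Now let $X=t$ be a single token, and write $u=u_t$ and $u'=u_{t'}$. Differentiating (6) gives the following table.

| Weight | Entries of its record |
|---|---|
| $o_i$ | $A^{(1)}=g_i(v\cdot u)$, $\quad B^{(1)}=g_i(o\cdot g')(u\cdot u')$ |
| $v_i$ | $B^{(1)}=(g\cdot g')(v\cdot u')\,u_i$ |
| $c_i$ | $A^{(2)}=\frac12g_i(a\cdot u)(b\cdot u)$, $\quad A^{(3)}=\frac14g_i(a\cdot u)^2(b\cdot u)$ |
| $c_i$ | $B^{(3)}=\frac14g_i(c\cdot g')(u\cdot u')\big[(a\cdot u)(a\cdot u')+(b\cdot u)(b\cdot u')\big]$ |
| $a_i$ | $A^{(2)}=\frac12(c\cdot g)(b\cdot u)\,u_i$ |
| $a_i$ | $B^{(3)}=\frac14u_i(a\cdot u')\big[(g\cdot g')(b\cdot u)(b\cdot u')+(c\cdot g)(c\cdot g')(u\cdot u')\big]$ |

The entries $A^{(2)}$ and $B^{(3)}$ of $b_i$ are those of $a_i$ with $a$ and $b$ exchanged. Neuron weights have $B^{(1)}=0$, and channel weights have $A^{(2)}=0$. The records of $Q$ and $K$ vanish on single tokens.

**Step 2: selecting one record per unit.** By (C1), a nonzero linear form with coefficients in $H^{-1}\mathbb Z$ has modulus at least $H^{-2}$ on more than two thirds of the $u_t$. So any three such forms are simultaneously this large at some token.

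Call an array *null* at $g$ if its computed entries, over all $t,t',g'$, have modulus below $H^{-8}/8$. Every array claimed below to be null is exactly zero. Every array claimed not to be null has an entry of modulus at least $H^{-8}/4$, by the table and the preceding observation. The tests are therefore reliable at polynomial precision.

First select the records in which $B^{(1)}$ is null at $e_2$ but not at $e_1$. Among the weights $o_i$, exactly the weights $o_1$ with $o\ne0$ pass. A weight $v_i$ fails: its array is null at both vectors if $v=0$, and at neither otherwise. By (M2), we have selected one record for every nonzero channel.

Next select the records in which $A^{(2)}$ and $B^{(3)}$ are both null at $e_2$, while neither is null at $e_1$. Only neuron weights can pass. Among the weights $c_i$, exactly the weights $c_1$ with $a,b,c\ne0$ do. A weight $a_i$ fails in each of the following cases, which cover all possibilities.

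- If $a=0$ or $b=0$, then $B^{(3)}$ or $A^{(2)}$ vanishes identically.
- If $a,b\ne0$ and $c_2\ne0$, then $A^{(2)}$ is not null at $e_2$.
- If $a,b\ne0$ and $c_2=0$, then at $g=g'=e_2$ we have $B^{(3)}=\frac14u_i(b\cdot u)(a\cdot u')(b\cdot u')$, which is not null.

The weights $b_i$ fail by symmetry.

Each selected record has an unknown sign. Negating $(o,v)$, or $(b,c)$, negates the selected record of that unit. It changes neither the model nor the records of other units, and it commutes with marking. We may therefore assume that all the signs are positive.

**Step 3: the vectors.** Set $g=e_1$. For a channel, $A^{(1)}$ gives $v\cdot u_t$ for all $t$, and hence $v$. Then $B^{(1)}$ gives $o$, on taking $t=t'$ with $\|u_t\|\ge1/H$.

For a neuron, keep the tokens at which the computed $|A^{(2)}|$ is at least $H^{-4}/4$. At these tokens the ratio $2A^{(3)}/A^{(2)}$ gives $a\cdot u_t$, and then $A^{(2)}$ gives $b\cdot u_t$.

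The kept tokens include all those at which $|a\cdot u_t|$ and $|b\cdot u_t|$ are both at least $H^{-2}$. They therefore make up more than a third of the vocabulary. By (C1), their vectors form a matrix with least singular value at least $1/H$, so we can solve for $a$ and $b$. Finally, $B^{(3)}$ at a kept token $t=t'$ gives $c$.

All divisions are by numbers of modulus at least $2^{-\operatorname{poly}}$. Rounding to $H^{-1}\mathbb Z$ makes the vectors exact.

**Step 4: the layers.** Fix a selected weight $j$ and a token $t$. Put $x=\phi(t)$ and $w=DN(x)^{-1}e_2$. Let $\chi$ be the scalar that multiplies the output vector of the unit containing $j$. Let $J$ be the Jacobian of all the sublayers above that unit. The chain rule gives

$$
A_j(t,e_2)=\chi\cdot w^\top DN(h_t(\beta))\,J\,e_1 .
$$

Let $E=\sum ov^\top$ over all channels, and let $E_>$ be the same sum over the sublayers above the unit. Up to terms of degree three, $h_t(\beta)=x+Eu_t$ and $J=I+E_>DN(x)$. Since $w^\top DN(x)e_1=e_2\cdot e_1=0$, the factor after $\chi$ starts at degree two. Its part of degree two is

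$$
G=w^\top D^2N(x)[Eu_t,e_1]+e_2^\top E_>DN(x)e_1 .
$$

Thus at $g=e_2$ a channel has $A^{(3)}=(v\cdot u_t)\,G$, and a neuron has $A^{(4)}=\frac12(a\cdot u_t)(b\cdot u_t)\,G$.

Choose $t$ so that the linear forms multiplying $G$ have modulus at least $H^{-2}$. Then $G$ is computable. Its first term is known, because Step 3 gave $E$. Subtract that term and divide by $M_1M_2\,e_1^\top DN(x)e_1$. By (M3), the result is within $3/20$ of the number of channels above the unit whose original value vector is nonzero. Rounding gives this number.

For both sublayers of decoder layer $l$, the number counts channels in the decoder layers after $l$. By (C3) it strictly decreases with $l$, and every layer has a selected unit. Sorting by this number puts each unit in its layer.

**Step 5: the scores.** Let $j$ be the weight $o_1$ of a nonzero channel, and let $X\in\mathcal D$. Consider the part of degree three of

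$$
B_j(X,e_1;t',g')=\sum_i\partial_j\partial_iF_{X,e_1}\;\partial_iF_{t',g'} .
$$

If $i$ is an entry of $Q$ or $K$, the second factor vanishes. If $i$ is a neuron weight, then by (6) the first factor has degree at least three and the second has degree at least two. So only channel weights $i$ contribute, and only through the terms listed in (6).

Therefore $B_j^{(3)}$ equals its value in the model with all neurons and all $Q,K$ set to zero, plus

$$
(o\cdot g')\;u_{t'}\cdot\operatorname{Cov}_X(W).
$$

The first value can be computed locally. We know every nonzero marked channel and its layer, and Lemma 4 gives the initial states.

Choose $g'$ with $|o\cdot g'|\ge1/H$ and let $t'$ vary. This makes $\operatorname{Cov}_X(W)$ computable for every $X\in\mathcal D$. The linear map $W\mapsto(\operatorname{Cov}_X(W))_{X\in\mathcal D}$ is computable by Lemma 4, and it is stably invertible on $\mathcal W$ by (C2). Hence $W$ is computable.

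Finally, restore the original channels by (M1), and discard those that have a zero vector. The neurons and score matrices are the same in $\beta^*$ as in $\beta$. This proves part (2). ∎

### A.5 Technical Lemma

**Lemma 6.** *Let $\Pi_1,\dots,\Pi_P$ be real polynomials in $k$ variables, of degree at most a constant $D$. Suppose that at positive integer points we can obtain the sorted list of the values $|\Pi_j|$ with error $\varepsilon$. Then, with probability at least $1-2^{-p}$, we can find all the $\Pi_j$, up to order and signs, with coefficient error $2^{\operatorname{poly}(k,P,p)}\varepsilon$. This uses polynomially many points, of polynomial bit length.*

*Proof.* Draw $y$ uniformly from $\{1,\dots,T\}^k$, where $T$ is chosen below. Let $\mathcal G=\{y+\alpha:\alpha\in\mathbb N^k,\ |\alpha|\le D\}$. This set has polynomial size and is connected by unit edges parallel to the axes.

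Fix an edge and a polynomial of degree at most $D$. Condition on the coordinates of $y$ transverse to the edge. On the resulting line, the polynomial is identically zero or has at most $D$ roots. Its signs in $\{-,0,+\}$ at the two endpoints therefore differ with probability at most $2D/T$.

Apply this to all edges and to all polynomials $\Pi_j\pm\Pi_{j'}$, including $j=j'$. Take $T=2^{p+2}DP^2k|\mathcal G|$. With probability at least $1-2^{-p}$, each of these polynomials has constant sign on $\mathcal G$.

In that event, one permutation sorts the values $|\Pi_j|$ at every point of $\mathcal G$, and each $\Pi_j$ keeps its sign. So each position in the sorted list follows a single polynomial $\Pi=\pm\Pi_j$ throughout $\mathcal G$. Newton's formula

$$
\Pi(x)=\sum_{|\alpha|\le D}\Delta^\alpha\Pi(y)\binom{x-y}{\alpha}
$$

recovers its coefficients with the stated error. ∎

### A.6 Remarks on the Conditions

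Let $\mathcal D_0$ consist of the single tokens and the prompts $(t',t,\dots,t)$ of lengths $2,\dots,n$.

**Lemma 7.** *If $\phi$ depends only on the last token and satisfies (C1), then (C2) holds for $\mathcal D_0$, with $H$ replaced by $2^{\operatorname{poly}(S)}$.*

*Proof.* Suppose that $\|\operatorname{Cov}_X(W)\|\le1$ on $\mathcal D_0$. For $X=(t',t,\dots,t)$ of length $m\ge2$,

$$
\operatorname{Cov}_X(W)=\frac1{m^2}\Big[(m-1)\,u_t^\top W_{m-1}u_{t'}-\sum_{\delta=0}^{m-2}u_t^\top W_\delta u_t\Big](u_{t'}-u_t).
$$

Fix $t$. By (C1), $\|u_{t'}-u_t\|\ge1/H$ for more than two thirds of the $t'$. For these the bracket has modulus at most $m^2H$. The bracket is an affine function of $u_{t'}$, so (C1) bounds its coefficient vector by $m^2H^2$.

Thus $\|u_t^\top W_{m-1}\|\le m^2H^2$ for every $t$. A third use of (C1) bounds the operator norm of $W_{m-1}$ by $m^2H^3$.

The characteristic polynomial of $R$ has degree $d_h<n$, constant term $\pm1$, and coefficients of modulus at most $2^{d_h}$. The recurrence therefore bounds $W_0$ as well. ∎

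**Remark 3:** Suppose that $V>3d$, and that $\phi$ consists of an embedding table and any number of decoder layers. Condition (C1) holds for some $H$ if every $d+1$ of the vectors $u_t$ are affinely independent. Condition (C2) holds for $\mathcal D_0$ and some $H$ if the Gram determinant of the map in (C2) is nonzero. All these determinants are real-analytic in the frozen weights. By Lemma 7, they are nonzero when the table is generic and the frozen decoder layers vanish. Hence they are nonzero for almost all frozen weights.

## Appendix B. Proof of Theorem 2

### B.1 No Frozen Decoder Layer

By Lemma 7, Theorem 1 applies with $\mathcal D=\mathcal D_0$, after replacing $H$ by a suitable multiple. The module $\phi$ takes at most $V$ values, so the adversary computes and stores them all. The log-probabilities are $2^{\operatorname{poly}(S)}$-Lipschitz in the initial states and the score matrices, uniformly over prompts. Recovering these to $p+\operatorname{poly}(S)$ bits proves part (1). ∎

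### B.2 A Decoder Layer That Reveals One Bit

Let $\Phi$ be a public CNF formula of polynomial size in $n\ge2$ variables. We add to it, for each variable, the clause consisting of its two literals. The secret is a pair $(\kappa,\tau)$. Here $\kappa\in\mathbb Z^n$ satisfies $\|\kappa\|_1\le K_0$ for a public $K_0=\operatorname{poly}(n)$, and $\tau:\{-K_0,\dots,K_0\}\to\{0,1\}$.

The vocabulary contains the $2n$ literals and some filler tokens. A prompt is *valid* if it contains no filler and meets every clause. Since prompts have length at most $n$, a valid prompt lists a satisfying assignment $s\in\{0,1\}^n$. Define $f(X)=\tau(\kappa\cdot s)$ on valid prompts, and $f(X)=0$ on all others.

**Lemma 8.** *There is a model with two decoder layers and $S=\operatorname{poly}(n)$ that has the following properties.*

- *Its table satisfies (C1), and both of its layers satisfy (C3).*
- *On valid prompts, its most likely next token is one of two fixed tokens, according to the value of $f(X)$.*
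- *On every prompt, the output of its first decoder layer is within $2^{-2^n}$ of a vector determined by $\Phi$, $X$ and $f(X)$, and efficiently computable from them.*

*Proof.* Use heads of dimension one, with $R=1$. The residual stream has one coordinate for each literal and three special coordinates, called $0$, flag and out. It also has a scratch coordinate $[C]$ for each set $C$ that is a clause or a single positive literal. Let $d$ be the total number of coordinates, and set $\epsilon_0=1-2/d$.

*The table.* A literal $t$ has embedding $e_0+e_t$, which $N$ leaves unchanged. There are $6d$ fillers, with embeddings $\xi(i,i^2,\dots,i^d)$ for $1\le i\le6d$. Here $\xi$ is a small power of $1/2$.

The normalized filler vectors are $\epsilon_0^{-1/2}\xi(i,\dots,i^d)+O(\xi^3)$. Take any $d+1$ of them and prepend a $1$ to each. The resulting matrix is an integer Vandermonde matrix with rescaled columns, plus $O(\xi^3)$. For a suitable $\xi$ of polynomial length, its least singular value is at least $2^{-\operatorname{poly}(n)}$.

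So, for a suitable $H=2^{\operatorname{poly}(n)}$, the inequality in (C1) fails on at most $d$ fillers. It fails on at most $2n\le d$ literals. Since $V>6d$, (C1) holds.

*Attention.* Let $\Lambda=2^{\operatorname{poly}(n)}$ be a sufficiently large power of two. For each $C$, use a head with query vector $\Lambda e_0$, key and value vector $\sum_{t\in C}e_t$, and output vector $e_{[C]}$. On a prompt without fillers, this head writes $1$ if the prompt meets $C$ and $0$ otherwise, with error at most $ne^{-\Lambda}$.

One more head has zero scores, with value and output vector $e_{\rm flag}$. The flag coordinate is then $0$ if no filler occurs, and at least $2^{-\operatorname{poly}(n)}$ otherwise.

Let $h$ be the state at the last position after attention. It does not depend on the secret.

*Feed-forward sublayer.* Write $h_{[i]}$ for the scratch coordinate of the $i$-th positive literal. Consider the linear form

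$$
y(h)=\sum_i\kappa_ih_{[i]}-(2K_0+2)\sum_{\text{clauses }C}(h_0-h_{[C]})-K_1h_{\rm flag}.
$$

Ignore the attention errors for the moment. On a valid prompt, $h_0=1$ and $y(h)=\kappa\cdot s$. On every other prompt, $y(h)-ih_0\le-1$ for all $|i|\le K_0+1$, provided that $K_1=2^{\operatorname{poly}(n)}$ is large enough.

Put $r_i(h)=\max(y(h)-ih_0,0)$. On every prompt,

$$
\sum_{|i|\le K_0}\tau(i)\big(r_{i-1}(h)-2r_i(h)+r_{i+1}(h)\big)=f(X).
$$

Implement each term by a neuron. Its gate is $\Lambda$ times the corresponding linear form. Its second input vector is $e_0$, and its output vector is $\Lambda^{-1}e_{\rm out}$ times the coefficient of the term. We have

$$
\big|\Lambda^{-1}\operatorname{SiLU}(\Lambda y)-\max(y,0)\big|\le|y|e^{-\Lambda|y|}.
$$

Apart from the attention errors, each normalized argument is zero or has modulus at least $2^{-\operatorname{poly}(n)}$, with a bound independent of $\Lambda$. The function $\Lambda^{-1}\operatorname{SiLU}(\Lambda y)$ is $2$-Lipschitz, so the attention errors are amplified by a factor independent of $\Lambda$.

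Hence, for large enough $\Lambda$, the output of the layer is within $2^{-2^n}$ of

$$
h+\frac{f(X)}{\epsilon_0+\|h\|^2/d}\,e_{\rm out}.
$$

*The top.* The second decoder layer has a nonzero value vector and all other weights zero, so it acts as the identity. Two rows of the readout are $\pm(e_{\rm out}-e_0/4)$, and the others are zero. On valid prompts $h_{\rm out}=0$ and all entries of $h$ lie in $[0,1]$, so the denominator above is at most $2$. The largest logit therefore identifies $f(X)$. ∎

### B.3 One Frozen Decoder Layer

Freeze the table and the first layer of the model in Lemma 8. The trainable weights do not depend on the secret.

Consider an adversary running in time $T$, and replace $\phi$ by the idealized vector of Lemma 8. The adversary runs at most $T$ jobs, each of which is $2^{\operatorname{poly}(n,T)}$-Lipschitz in the weights and the initial states. So every exact answer changes by at most $2^{\operatorname{poly}(n,T)-2^n}$.

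Each answer carries independent uniform noise of width at least $2^{-T}$. For $T\le2^{cn}$, with a small constant $c>0$, the two transcripts therefore have exponentially small total variation distance. The idealized transcript can be simulated from $\Phi$ and an oracle for $f$, in time $\operatorname{poly}(n,T)$. It suffices to consider adversaries that have only these.

**Proof of (2a).** Let $\Phi$ consist of the added clauses alone. Draw $s^*\in\{0,1\}^n$ uniformly, put $\kappa=2s^*-\mathbf 1$, and let $\tau$ be the indicator of the value $\sum_is_i^*$. Then $f=1$ exactly on the prompts that list $s^*$.

The simulation meets such a prompt with probability at most $\operatorname{poly}(n,T)\,2^{-n}$. Otherwise its output coincides with the output under the all-zero oracle, which can be correct for at most one $s^*$. Success with probability $1/2$ thus requires $T=2^{\Omega(n)}$. ∎

**Proof of (2b).** We use three published results.

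- Under LWE, the bit encryption scheme of Regev (2009), with polynomial modulus, is semantically secure. After its noise is truncated, decryption is always correct. Decryption applies a fixed function to a secret linear form in the ciphertext bits, modulo the modulus.
- Under LWE, every NP language has noninteractive zero-knowledge proofs (Peikert and Shiehian, 2019).
- Encrypting a bit under two independent keys, and attaching such a proof of consistency, gives a scheme that stays secure when the adversary may use a decryption oracle before seeing the challenge (Naor and Yung, 1990). Decryption checks the proof publicly and then decrypts the first component.

Generate keys for this last scheme. The variables of $\Phi$ are the bits of a ciphertext and the wire values of the circuit that checks its proof. The clauses state that every gate is evaluated correctly and that the circuit accepts. Thus $\Phi$ depends only on the public key, and $n$ is polynomially related to the security parameter.

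Let $\kappa$ be the decryption form of the first component, with its coefficients reduced by the modulus. Let $\tau$ reduce its argument and apply the decryption function. Then $K_0=\operatorname{poly}(n)$, and on a valid prompt $f$ is the decryption of the listed ciphertext.

The task is as follows. Encrypt a uniform bit, list the ciphertext and its wire values as a prompt, and ask for the bit. The model has accuracy $1$.

Suppose that a polynomial-time adversary produced a polynomial-time replica with non-negligible advantage over $1/2$. Using the public key, we can generate its labelled examples. Using the decryption oracle, we can answer its queries to $f$. We then compute the wire values for the challenge ciphertext and run the replica, which needs no oracle. This breaks the encryption scheme. Hence the distillation ratio is at most $1/2+n^{-\omega(1)}$. ∎
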